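\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtcolorbox{wbox}{colback=white}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Fair Rent Division with Budgets and Rent Bounds: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{rent division} among $n$ agents with quasi-linear utilities, where the rent of each room must lie in a given interval and each agent has a separate budget for each room. Gangam, Taherijam and Vazirani proved that one can decide in polynomial time whether an \emph{envy-free} allocation meets these constraints and, if so, find one that is \emph{maximin}, \emph{leximin}, \emph{leximax}, or of \emph{minimum utility spread}.

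We give a short proof of their theorem. Starting from any unconstrained envy-free rents, one minimum-cost matching settles the assignment. The leximin utilities are then given by an explicit formula in one scalar, which is determined by the total rent. The leximax utilities follow by a change of sign, and minimum spread by one interpolation. The resulting algorithm is combinatorial and strongly polynomial, and its only subroutines are weighted bipartite matching and shortest paths.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In rent division, $n$ agents share a house with $n$ rooms and must decide who takes which room and who pays what part of the rent. An outcome is \emph{envy-free} (EF) if, at the chosen rents, every agent holds a room that she likes best. With quasi-linear utilities and no further constraints, such an outcome can be read off from a maximum-weight matching and its dual solution.

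Gangam, Taherijam and Vazirani~\cite{GTV} added two constraints: an interval for the rent of each room, and a budget for each agent--room pair. Their main theorem~\cite[Theorem~10]{GTV} says that feasibility and several fairness objectives remain solvable in polynomial time. Their proof chooses the assignment by splitting an envy graph into strongly connected components, importing three lemmas about these components, and alternating rent increases with rotations of agents inside each one. It then chooses the rents by four event-driven procedures, each of which needs a proof of correctness and of termination.

We prove the whole theorem from two observations.
\begin{itemize}
\item \emph{Rents.} Fix the assignment. Promise each agent utility $t$, or the most that the lower rent bounds allow her if that is less, and take the least envy-free utility vector that keeps these promises and respects the upper rent bounds. When $t$ is chosen so that the rents have the right total, this vector is already leximin.
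\item \emph{Assignment.} Take any unconstrained EF rents, and rank the pairs of an agent and a favorite room by the budget left over. A matching that lexicographically avoids the tightest pairs is affordable at every EF rent vector at which some EF assignment is affordable. The proof looks at a single alternating cycle.
\end{itemize}
No component structure, rent-adjustment process or linear program is needed. The proof also gives a formula for the minimum spread, and a bound of $O(n^3)$ arithmetic operations, some of them on integers with $O(n^2)$ bits.

\textbf{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:bounds} finds the rents for a fixed assignment, Section~\ref{sec:budgets} finds the assignment, and Section~\ref{sec:both} deduces the main theorem. The three routine lemmas marked $\dagger$ are proved in Appendix~\ref{app}.

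\section{Related Work}
\label{sec:related}

The basic theory of envy-free allocation of objects and money, including the content of our Lemma~\ref{lem:swap}, goes back to Svensson~\cite{Svensson} and to Alkan, Demange and Gale~\cite{ADG}. Aragones~\cite{Aragones} computed the least envy-eliminating payments by heaviest paths; see also Halpern and Shah~\cite{HS}. Lemma~\ref{lem:closure} is that construction with an arbitrary lower bound. Gal, Mash, Procaccia and Zick~\cite{GMPZ} showed that, without constraints, a maximin solution also has minimum spread. With rent bounds this can fail~\cite{GTV}.

Procaccia, Velez and Yu~\cite{PVY} solved the case of one budget per agent, using the components studied by Andersson, Ehlers and Svensson~\cite{AES}. The plan of first finding one assignment that serves all feasible rents is theirs, and~\cite{GTV} extends it to room-specific budgets. We keep this plan and replace both of its steps. As noted in~\cite{GTV}, the rents for a fixed assignment can also be found by linear programming; Bredereck et al.~\cite{Bredereck} use an LP in the same way for fixed bundles of goods. That route relies on polynomial-time linear programming and still has to choose the assignment.

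Our matching is a lexicographic bottleneck assignment, and reducing such problems to sum problems by rapidly growing costs is standard; see Burkard and Rendl~\cite{BR}. Weighted matchings in the graph of favorite rooms are used, with different weights, by Arunachaleswaran, Barman and Rathi~\cite{ABR} and by Velez~\cite{Velez} for piecewise-linear utilities. Raising a common level is the familiar water-filling approach to max-min fairness~\cite{BG}, and it underlies the raise-and-freeze procedure of~\cite{GTV}. What we add is a closed form for the outcome, with a direct proof of optimality.

\section{Preliminaries}
\label{sec:prelim}

Vectors are compared coordinatewise, and $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. A scalar in place of a vector stands for the constant vector. We write $\Sigma x$, $\min x$ and $\max x$ for the sum, the least and the greatest of the coordinates of $x$.

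\subsection{Rent Division}

Agents and rooms are each numbered $1,\dots,n$, and agent $i$ values room $j$ at $v_{ij}\in\mathbb R$. An \emph{allocation} $(\sigma,r)$ consists of a bijection $\sigma$ from agents to rooms, called the \emph{assignment}, and rents $r\in\mathbb R^n$. It gives agent $i$ the \emph{utility} $v_{i\sigma(i)}-r_{\sigma(i)}$, and it is \emph{envy-free} if
\[
v_{i\sigma(i)}-r_{\sigma(i)}\ \ge\ v_{ij}-r_j\qquad\text{for all } i,j.
\]
The total rent is left free until Section~\ref{sec:model}.

\subsection{Welfare-maximizing assignments}

The Hungarian method finds a perfect matching of maximum (or minimum) weight in any bipartite graph on $n+n$ vertices that has a perfect matching. It is strongly polynomial and takes $O(n^3)$ arithmetic operations~\cite[Chapter~17]{Schrijver}. On the complete graph with weights $v_{ij}$, it returns a maximum-weight assignment $\pi$ and dual variables $g,p\in\mathbb R^n$ such that $g_i+p_j\ge v_{ij}$, with equality when $j=\pi(i)$. In other words, $(\pi,p)$ is EF.

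\begin{lemma}$^\dagger$\label{lem:swap}
If $(\sigma,p)$ and $(\mu,r)$ are EF, then for every agent $i$,
\[
p_{\sigma(i)}-p_{\mu(i)}\ =\ v_{i\sigma(i)}-v_{i\mu(i)}\ =\ r_{\sigma(i)}-r_{\mu(i)}.
\]
Hence $(\mu,p)$ and $(\sigma,r)$ are EF, and $(\sigma,r)$ gives each agent the same utility as $(\mu,r)$.
\end{lemma}

\subsection{Weighted Envy Graph}
\label{sec:graph}

Fix an assignment that is EF at some rents, and renumber the rooms so that agent $i$ holds room $i$. In terms of the utilities $x_i=v_{ii}-r_i$, envy-freeness reads
\[
x_i\ \ge\ (v_{ij}-v_{jj})+x_j\qquad\text{for all } i,j.
\]
The \emph{weighted envy graph} is the complete digraph on the agents in which the arc $(i,j)$ has weight $v_{ij}-v_{jj}$. Since the inequalities have a solution, no cycle has positive weight. So the Floyd--Warshall algorithm~\cite[Chapter~8]{Schrijver} computes, in $O(n^3)$ operations, the greatest weight $d_{ij}$ of a walk from $i$ to $j$. These numbers satisfy
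\begin{equation}\label{eq:triangle}
d_{ii}=0,\qquad d_{ik}\ge d_{ij}+d_{jk}.
\end{equation}
By summing along walks, envy-freeness is equivalent to $x_i\ge d_{ij}+x_j$ for all $i,j$. We call such a vector $x\in\mathbb R^n$ \emph{envy-free}. For $z\in\mathbb R^n$, define
\[
E(z)_i=\max_j\,(d_{ij}+z_j).
\]

\begin{lemma}$^\dagger$\label{lem:closure}
For any real matrix $d$ satisfying~\eqref{eq:triangle}, $E(z)$ is the least envy-free vector that is at least $z$.
\end{lemma}

\subsection{Model}
\label{sec:model}

An instance consists of the valuations, a total rent $R\in\mathbb R$, rent bounds $l_j\in\mathbb R\cup\{-\infty\}$ and $u_j\in\mathbb R\cup\{+\infty\}$, and budgets $b_{ij}\in\mathbb R\cup\{+\infty\}$. Infinite values stand for absent constraints. An allocation $(\sigma,r)$ is \emph{affordable} if $r_{\sigma(i)}\le b_{i\sigma(i)}$ for all $i$. It is \emph{feasible} if it is EF and affordable, $l\le r\le u$, and $\Sigma r=R$.

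The objectives are those of~\cite{GTV}, and depend only on the utility vector $x$.
\begin{itemize}
\item \emph{Maximin}: maximize $\min x$.
\item \emph{Leximin}: lexicographically maximize $x$ sorted in increasing order. Such a vector is also maximin.
\item \emph{Leximax}: lexicographically minimize $x$ sorted in decreasing order.
\item \emph{Minimum (absolute) spread}: minimize $\max x-\min x$.
\item \emph{Minimum relative spread}: minimize $\max x/\min x$ among the solutions with $\min x>0$.
\end{itemize}
Positivity in the last item is needed for the ratio to measure inequality, and is used implicitly in the proof of~\cite[Theorem~7]{GTV}.

\section{Envy-free rents under bounds on room rents}
\label{sec:bounds}

In this section there are no budgets, and the assignment is fixed as in Section~\ref{sec:graph}. Put
\[
a_i=v_{ii}-u_i,\qquad c_i=v_{ii}-l_i,\qquad S=\sum_i v_{ii}-R.
\]
The utility vectors of the feasible allocations with this assignment form the set
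\[
P=\{x\in\mathbb R^n:\ x\text{ is envy-free},\ \ a\le x\le c,\ \ \Sigma x=S\}.
\]
The only property of $d$ that we use is~\eqref{eq:triangle}. Define the \emph{ceiling} of agent $j$ as $h_j=\min_i\,(c_i-d_{ij})$. Then
\begin{equation}\label{eq:ceiling}
E(z)\le c\quad\Longleftrightarrow\quad z\le h,
\end{equation}
because both sides say that $d_{ij}+z_j\le c_i$ for all $i,j$. Every $y\in P$ has $E(y)=y$, and therefore $a\le y\le h$.

\subsection{Maximin, leximin and leximax utilities}

For $t\in\mathbb R$, let
\[
\boxed{\,x(t)=E\bigl(a\vee(t\wedge h)\bigr).\,}
\]
This vector is finite and continuous in $t$, even when some bounds are infinite.

\begin{theorem}\label{thm:leximin}
The set $P$ is nonempty if and only if $a\le h$ and the equation $\Sigma x(t)=S$ has a root. In that case, for every root $t$, the vector $x(t)$ is the unique leximin point of $P$.
\end{theorem}

\begin{proof}
If $y\in P$, then $a\le y\le h$, and Lemma~\ref{lem:closure} gives $x(\min y)\le y\le x(\max y)$. So a root exists by continuity. Conversely, suppose that $a\le h$ and that $t$ is a root, and put $x=x(t)$. Since $a\le a\vee(t\wedge h)\le h$, Lemma~\ref{lem:closure} and~\eqref{eq:ceiling} give $x\in P$.

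Now let $y\in P$. From $x\ge t\wedge h$ and $y\le h$ we get
\[
t\wedge x\ \ge\ t\wedge h\ \ge\ t\wedge y.
\]
If $t\wedge x=t\wedge y$, then $y\ge a\vee(t\wedge h)$. Hence $y\ge x$ by Lemma~\ref{lem:closure}, and $y=x$ because the sums agree.

Otherwise, write $x_{(k)}$ and $y_{(k)}$ for the $k$th smallest coordinates. Sorting preserves coordinatewise order, so $t\wedge x_{(k)}\ge t\wedge y_{(k)}$ for all $k$. Some $k$ gives a strict inequality, since $\Sigma(t\wedge x)>\Sigma(t\wedge y)$. For this $k$ we have $y_{(1)}\le\dots\le y_{(k)}<t$. Thus $x_{(j)}\ge y_{(j)}$ for $j<k$ and $x_{(k)}>y_{(k)}$, so $x$ is strictly better than $y$ in the leximin order.
\end{proof}

The equation for $t$ is piecewise linear, and can be solved by trying each piece.

\begin{lemma}$^\dagger$\label{lem:root}
In $O(n^3)$ arithmetic operations one can find a root of $\Sigma x(t)=S$ or determine that there is none.
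\end{lemma}

The leximax point of $P$ is the negative of the leximin point of $-P$. The set $-P$ has the same form as $P$, with $(d,a,c,S)$ replaced by $(d^{\mathsf T},-c,-a,-S)$, and $d^{\mathsf T}$ satisfies~\eqref{eq:triangle}. So Theorem~\ref{thm:leximin} and Lemma~\ref{lem:root} also compute the leximax point.

\subsection{Minimum absolute and relative spread}

Suppose that $P\ne\varnothing$. Let $x$ be its leximin point and $y$ its leximax point, and put
\[
m=\min x,\qquad M=\max y,\qquad D=\max_{i,j}d_{ij},\qquad q^-=E(a\vee m),\qquad q^+=E(y\vee m).
\]

\begin{theorem}\label{thm:spread}
The segment from $q^-$ to $q^+$ contains a point $q$ with $\Sigma q=S$. This point is a maximin point of $P$, and its spread is $\max\{M-m,\,D\}$, which is the minimum over $P$. If $P$ contains a positive vector, then $q$ also has minimum relative spread.
\end{theorem}

\begin{proof}
Every $z\in P$ satisfies $\min z\le m$, $\max z\ge M$ and $z_i-z_j\ge d_{ij}$. So its spread is at least $\max\{M-m,D\}$.

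Since $m\le x\le h$ and $a\le y\le h$, Lemma~\ref{lem:closure} and~\eqref{eq:ceiling} give $a\vee m\le q^-\le q^+\le c$. They also give $q^-\le x$ and $q^+\ge y$, so $\Sigma q^-\le S\le\Sigma q^+$. Hence $q$ exists, and it lies in $P$ because the envy-free vectors form a convex set. As $y$ is envy-free,
\[
m\ \le\ q_i\ \le\ q_i^+\ =\ \max_j\,\max\{d_{ij}+y_j,\ d_{ij}+m\}\ \le\ \max\{y_i,\ D+m\}\ \le\ \max\{M,\ D+m\}.
\]
Thus $q$ is maximin and attains the lower bound on the spread.

The last claim follows as in~\cite{GTV}. For positive $z$ we have $\max z/\min z=1+(\max z-\min z)/\min z$, and $q$ both minimizes the numerator and maximizes the denominator of the last fraction.
\end{proof}

\section{An assignment for room-specific budgets}
\label{sec:budgets}

With budgets, two assignments that are EF at the same rents need not both be affordable. The following rule chooses among them without looking at $R$, $l$ or $u$.

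\begin{wbox}
\textbf{Algorithm 1:} \textsc{Choose-Assignment}\\
\textbf{Input:} Valuations $v_{ij}$ and budgets $b_{ij}$.\\
\textbf{Output:} An assignment $\sigma$.
\begin{enumerate}
\item Compute any EF allocation $(\pi,p)$, ignoring all constraints. Let $H$ be the bipartite graph that joins each agent $i$ to the rooms $j$ maximizing $v_{ij}-p_j$.
\item List the edges $ij$ of $H$ in order of nonincreasing \emph{slack} $b_{ij}-p_j$, breaking ties arbitrarily. Give the $k$th edge cost $2^k$.
\item \textbf{Return} a minimum-cost perfect matching $\sigma$ of $H$.
\end{enumerate}
\end{wbox}

The perfect matchings of $H$ are exactly the assignments that are EF at $p$. One of them is $\pi$, so $\sigma$ exists and $(\sigma,p)$ is EF.

\begin{theorem}\label{thm:assignment}
If $(\mu,r)$ is any EF and affordable allocation, then $(\sigma,r)$ is EF and affordable, and gives each agent the same utility.
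\end{theorem}

\begin{proof}
By Lemma~\ref{lem:swap}, only affordability needs proof, and $\mu$ is a perfect matching of $H$. Call an edge $ij$ affordable if $r_j\le b_{ij}$. The edges of $\mu$ are affordable. Any edge of $\sigma$ outside $\mu$ lies on a cycle $C$ that alternates between $\sigma$ and $\mu$.

By Lemma~\ref{lem:swap}, the difference $r_j-p_j$ is the same for $j=\sigma(i)$ as for $j=\mu(i)$. It therefore takes a single value $\delta$ on the rooms of $C$. So an edge of $C$ is affordable exactly when its slack is at least $\delta$.

Let $e$ be the edge of $C$ that is listed last. It costs more than all other edges of $C$ together. Hence $e\notin\sigma$, since otherwise switching $\sigma$ along $C$ would give a cheaper perfect matching of $H$. So $e\in\mu$, and its slack is at least $\delta$. But $e$ has the least slack on $C$, so every edge of $C$ is affordable.
\end{proof}

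\section{Envy-free allocation under both rent bounds and budgets}
\label{sec:both}

We can now prove~\cite[Theorem~10]{GTV}, together with the accompanying result on relative spread.

\begin{theorem}\label{thm:main}
For rent division with quasi-linear utilities, rent bounds and room-specific budgets, a strongly polynomial algorithm using $O(n^3)$ arithmetic operations decides whether a feasible allocation exists. If one does, the algorithm returns an allocation that is optimal among all feasible allocations for any chosen one of the following objectives: (i)~leximin, (ii)~leximax, (iii)~maximin, (iv)~minimum spread. If there are feasible allocations in which all utilities are positive, the allocation for~(iv) also has minimum relative spread among them.
\end{theorem}

\begin{wbox}
\textbf{Algorithm 2:} \textsc{Fair-Allocation}\\
\textbf{Input:} An instance and an objective.\\
\textbf{Output:} An optimal feasible allocation, or ``infeasible''.
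\begin{enumerate}
\item Compute $\sigma$ by Algorithm 1, and renumber the rooms so that $\sigma(i)=i$.
\item Replace each $u_i$ by $\min\{u_i,b_{ii}\}$. Compute $d,a,c,S$ and $h$.
\item If $a\not\le h$, or if $\Sigma x(t)=S$ has no root, \textbf{return} ``infeasible''.
\item For (i) and (iii), let $z=x(t)$ for a root $t$. For (ii), let $z$ be the negative of the leximin point of $-P$. For (iv), let $z$ be the point $q$ of Theorem~\ref{thm:spread}.
\item \textbf{Return} $\sigma$ and the rents $r_i=v_{ii}-z_i$.
\end{enumerate}
\end{wbox}

\begin{proof}
If $(\mu,r)$ is feasible, then by Theorem~\ref{thm:assignment} so is $(\sigma,r)$, with the same utilities. For the assignment $\sigma$, the budgets are just the upper bounds $r_i\le b_{ii}$. Hence the set $P$ defined by Step~2 consists of the utility vectors of \emph{all} feasible allocations. Correctness now follows from Theorems~\ref{thm:leximin} and~\ref{thm:spread}.

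The algorithm runs the Hungarian method twice, sorts at most $n^2$ slacks, runs Floyd--Warshall once, applies Lemma~\ref{lem:root} at most twice, and does $O(n^2)$ further work. This makes $O(n^3)$ operations, counting comparisons. The costs $2^k$ have $O(n^2)$ bits. Outside the two standard subroutines, every other number is obtained from the input, $p$ and $d$ by a bounded number of rounds of sums, differences, maxima, minima, and products or quotients of two numbers. So on rational input all numbers have polynomial length.
\end{proof}

\begin{example}
Take the instance of~\cite[Example~1]{GTV},
\[
(v_{ij})=\begin{bmatrix}20&0&20&0\\0&19&0&0\\5&0&5&0\\0&0&0&2\end{bmatrix},\qquad R=4,\qquad l=(0,0,0,2),\qquad u=(2,2,2,2),
\]
and add the single finite budget $b_{13}=0$. At $p=0$ the graph $H$ has two perfect matchings, since agents 1 and 3 can exchange rooms. The edge from agent 1 to room 3 has the least slack, so Algorithm~1 returns the identity.

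Here $a=(18,17,3,0)$, $h=c=(20,19,5,0)$ and $S=42$. The level $t=5$ is a root, and the leximin point is $x(5)=E(18,17,5,0)=(20,17,5,0)$, with rents $(0,2,0,2)$. The leximax point is $(19,19,4,0)$, with rents $(1,0,1,2)$. Thus $m=0$, $M=19$ and $D=15$, and the minimum spread is $19$. The other matching is feasible only at the rents $(0,2,0,2)$, where the spread is $20$. So an assignment that is merely feasible would not have been enough.
\end{example}

\appendix

\section{Deferred Proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Envy-freeness of the two allocations gives
\[
p_{\sigma(i)}-p_{\mu(i)}\ \le\ v_{i\sigma(i)}-v_{i\mu(i)}\ \le\ r_{\sigma(i)}-r_{\mu(i)}.
\]
Both outer terms sum to zero over $i$, so equality holds throughout. Thus agent $i$ is indifferent between rooms $\sigma(i)$ and $\mu(i)$, both at $p$ and at $r$, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
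We have $E(z)\ge z$ because $d_{ii}=0$. The vector $E(z)$ is envy-free because
\[
d_{ij}+E(z)_j=\max_k\,(d_{ij}+d_{jk}+z_k)\le\max_k\,(d_{ik}+z_k)=E(z)_i.
\]
If $y\ge z$ is envy-free, then $y_i\ge d_{ij}+y_j\ge d_{ij}+z_j$ for all $i,j$, so $y\ge E(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
The finite values $h_j$ cut the real line into at most $n+1$ closed intervals. On one such interval, each $t\wedge h_j$ is either constant or equal to $t$. So there $x(t)_i=\max\{A_i,\,B_i+t\}$, with constants $A_i,B_i\in\mathbb R\cup\{-\infty\}$ that take $O(n^2)$ operations to compute in total. The points $A_i-B_i$, for those $i$ with both constants finite, cut the interval into at most $n+1$ pieces on which $\Sigma x(t)$ is affine. On each piece, we form and solve the linear equation in $O(n)$ operations. This is $O(n^2)$ operations per interval and $O(n^3)$ in all.
\end{proof}

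\end{document}
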